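# The exact asymptotics of the smallest $q$-singular value of square random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix whose entries are independent copies of a fixed real random variable with mean $0$ and variance $1$. For fixed $0<q\le1$, we show that the smallest $q$-singular value $s_n^{(q)}(A)$ has order $n^{1/2-1/q}(\log n)^{-1/2}$ in probability, and we determine its ratio to the usual smallest singular value up to a factor $1+o(1)$. This closes the gap between the orders $n^{-1/q}$ and $n^{-1/2}$ in the bounds of Lai and Liu, and disproves their conjecture that $n^{-1/q}$ is the true order. If the entries also have a sufficiently high finite moment, for instance if they are pre-Gaussian, we obtain the limit distribution of $s_n^{(q)}(A)$. Corresponding results are given for $1<q\le\infty$.

*2020 Mathematics Subject Classification.* Primary 60B20; Secondary 15A60, 65F35.

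*Key words and phrases.* Random matrices, $q$-singular values, tail probabilities, delocalization.

## 1. Introduction

The smallest singular value $s_n(A)$ of a square matrix governs the stability of the linear system $Ax=b$, and its size for random $A$ is a classical question in numerical analysis and probability. Throughout this paper, $\xi$ is a fixed real random variable with
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\tag{1.1}$$
and $A$ is an $n\times n$ matrix of independent copies of $\xi$. The limit law of $\sqrt n\,s_n(A)$ for Gaussian entries was found in Edelman'1988, [6]. The order $n^{-1/2}$ was established under a fourth moment assumption in Rudelson and Vershynin'2008, [13], [14]. That assumption was removed in Rebrova and Tikhomirov'2018, [12] and Tatarko'2018, [17].

**Theorem 1.1** ([12], [17]). *Under (1.1), there are $C>0$ and $c\in(0,1)$, depending only on $\xi$, such that for all $t>0$,*
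$$\mathbb P\big(\sqrt n\,s_n(A)\le t\big)\le Ct+c^n,\qquad \mathbb P\big(\sqrt n\,s_n(A)>t\big)\le Ct^{-1/2}+Cn^{-1/2}.$$

Edelman's law was shown to be universal in Tao and Vu'2010, [16].

**Theorem 1.2** ([16]). *There is an absolute constant $C_0$ such that, if (1.1) holds and $\mathbb E|\xi|^{C_0}<\infty$, then $\mathbb P(\sqrt n\,s_n(A)>t)\to e^{-t-t^2/2}$ for every $t>0$.*

Less is known outside the Euclidean setting. For $0<q\le\infty$, the largest and smallest $q$-singular values are
$$s_1^{(q)}(A)=\sup_{x\ne0}\frac{\|Ax\|_q}{\|x\|_q},\qquad s_n^{(q)}(A)=\inf_{x\ne0}\frac{\|Ax\|_q}{\|x\|_q}.$$
They were studied in Lai and Liu'2015, [7] for $0<q\le1$ and pre-Gaussian $\xi$, meaning that $\mathbb E|\xi|^k\le k!\lambda^k$ for some $\lambda$ and all $k$. There $s_1^{(q)}(A)$ is shown to have order $n^{1/q}$. For the smallest value, Theorems 1.6 and 1.7 of [7] give
$$\varepsilon n^{-1/q}\le s_n^{(q)}(A)\le Kn^{-1/2}\tag{1.2}$$
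with probability close to one when $\varepsilon$ is small and $K,n$ are large. It is conjectured in [7, (1.11)] that the lower bound has the correct order.

We show that neither side of (1.2) is sharp, and we find the exact asymptotics. Let $g$ be a standard normal variable and put $\gamma_q=(\mathbb E|g|^q)^{1/q}$. Ratios of singular values are taken on the event that $A$ is invertible, whose probability tends to one by Theorem 1.1.

**Theorem 1.3** (Asymptotics of the smallest $q$-singular value). *Assume (1.1) and fix $0<q\le1$. Then*
$$\gamma_q\,n^{1/q-1}\sqrt{2\log n}\;\frac{s_n^{(q)}(A)}{s_n(A)}\longrightarrow1\quad\text{in probability.}$$

**Theorem 1.4** (Tail probabilities of the smallest $q$-singular value). *Assume (1.1), fix $0<q\le1$, and put*
$$W_n=\gamma_q\,n^{1/q-1/2}\sqrt{2\log n}\;s_n^{(q)}(A).$$
*There is $C$, depending only on $\xi$, such that for every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P(W_n\le t)\le Ct,\qquad \limsup_{n\to\infty}\mathbb P(W_n>t)\le Ct^{-1/2}.$$
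*If also $\mathbb E|\xi|^{C_0}<\infty$, in particular if $\xi$ is pre-Gaussian, then*
$$\lim_{n\to\infty}\mathbb P(W_n>t)=e^{-t-t^2/2}.$$

Thus the lower bound in (1.2) improves by a factor $\sqrt{n/\log n}$ and the upper bound by a factor $n^{1/q-1}\sqrt{\log n}$, with only two moments assumed. In particular $n^{1/q}s_n^{(q)}(A)\to\infty$ in probability, so the conjecture of [7] fails for every $q\in(0,1]$ and every $\xi$ satisfying (1.1). Our results concern the limit $n\to\infty$, and we do not give rates of convergence.

**Theorem 1.5** (The remaining values of $q$). *Assume (1.1). For fixed $1<q<\infty$, in probability,*
$$\frac{s_n^{(q)}(A)}{s_n(A)}\longrightarrow\frac1{\gamma_q\,\gamma_{q/(q-1)}},\qquad\text{and}\qquad \gamma_1\sqrt{2\log n}\;\frac{s_n^{(\infty)}(A)}{s_n(A)}\longrightarrow1.$$

These theorems rest on a description of all the vectors that $A$ nearly annihilates. Put
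$$\mu_q=\gamma_qn^{1/q-1/2}\quad(0<q<\infty),\qquad \mu_\infty=\sqrt{2\log n/n},$$
$$\mathcal N_K=\{x\in\mathbb R^n:\ \|x\|_2=1,\ \|Ax\|_2\le K/\sqrt n\}.$$

**Theorem 1.6** (The $\ell_q$-size of almost null vectors). *Assume (1.1), and fix $K>0$, $0<q\le\infty$ and $\varepsilon>0$. With probability tending to one, every $x\in\mathcal N_K$ satisfies $|\,\|x\|_q/\mu_q-1|\le\varepsilon$.*

The closest earlier result to Theorem 1.6 is in Nguyen and Vu'2016, [8]. For sub-Gaussian entries, they prove that the normal vector of a random hyperplane has asymptotically Gaussian coordinates and sup-norm of order $\sqrt{\log n/n}$, without identifying the constant. For eigenvectors of Wigner matrices with all moments finite, sharp constants and Gumbel laws are available; see Benigni and Lopatto'2022, [3] and the recent papers [2], [4], [10]. For Theorem 1.3 we need the sharp constant at the hard edge, under two moments, and uniformly over a random set of vectors.

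Several ingredients of the proof come from earlier work. Sampling a few columns, projecting them onto the orthogonal complement of the others, and applying a multivariate central limit theorem is the scheme of [16], also used in [8]. Our use of the Schur complement is standard in local laws; see [5] for the hard edge. The robustness of lower tails of quadratic forms under weak moment assumptions is a theme of [9], and conditioning on the large entries is a device used in [1], among other places. The additional steps here are a Laplace transform estimate that yields the constant in $\sqrt{2\log n}$, and a treatment of the large entries as a shift, which is controlled by Anderson's inequality and by the normalization $\|x\|_2=1$.

After the preliminaries in Section 2, we prove upper estimates on almost null vectors in Section 3 and Theorem 1.6 in Section 4. Theorems 1.3–1.5 are deduced in Section 5.

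## 2. Preliminaries

We write $|x|=\|x\|_2$, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the spectral and Hilbert–Schmidt norms. "With high probability" (w.h.p.) means with probability tending to one, and $o_P(1)$ denotes a quantity tending to zero in probability. Constants may depend on $\xi$ and on parameters that have been fixed.

**Lemma 2.1** (Quadratic forms). *Let $Y,Y'\in\mathbb R^k$ be independent vectors of independent copies of $\xi$. Let $Q$ be a deterministic symmetric matrix with $0\le Q\le I$, and put $\tau=\operatorname{tr}Q$. For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$ and $\xi$, with the following properties.*

(a) $\mathbb E|Y^\top QY-\tau|\le\varepsilon\tau+C$.

(b) *If $V=aY+bY'$ with $a^2+b^2=1$, then $\mathbb P(V^\top QV\le(1-\varepsilon)\tau)\le Ce^{-c\tau}$.*

(c) *If $\max_iQ_{ii}\le\kappa$ and $\lambda>0$, then*
$$\mathbb Ee^{-\lambda Y^\top QY/2}\le\det\big(I+(1-\varepsilon)\lambda Q\big)^{-1/2}+2ke^{-c/(\lambda\kappa)}.$$

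*Proof.* (a) The off-diagonal part of the form has second moment at most $2\|Q\|_{HS}^2\le2\tau$. Write $\xi^2-1$ as the sum of a bounded centered variable and a centered variable of $L^1$-norm at most $\varepsilon/2$. This gives $\mathbb E|\sum_iQ_{ii}(Y_i^2-1)|\le C\sqrt\tau+\varepsilon\tau/2$, and (a) follows.

For the other parts, let $\phi$ be the characteristic function of a coordinate of $V$. By (1.1), for each $\delta\in(0,1)$ there is $u_\delta>0$, independent of $a,b$, such that
$$|\phi(u)|\le e^{-(1-\delta)u^2/2}\qquad(|u|\le u_\delta).\tag{2.1}$$
If $U\sim N(0,Q)$, then
$$\mathbb Ee^{-\lambda V^\top QV/2}=\mathbb E\prod_i\phi(\sqrt\lambda\,U_i).\tag{2.2}$$

(c) Take $V=Y$ and $\delta=\varepsilon$. Apply (2.1) on the event $\sqrt\lambda\|U\|_\infty\le u_\delta$, and the Gaussian tail bound to its complement. It remains to note that $\mathbb Ee^{-(1-\varepsilon)\lambda|U|^2/2}=\det(I+(1-\varepsilon)\lambda Q)^{-1/2}$.

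(b) Put $\delta=\varepsilon/4$. We may assume $\delta\sqrt\tau\ge4$. Define
$$\psi(u)=\min\{|u|,\ (u_\delta/\sqrt\lambda-|u|)_+\},\qquad F=\Big(\sum_i\psi(U_i)^2\Big)^{1/2}.$$
The product in (2.2) has modulus at most $e^{-(1-\delta)\lambda F^2/2}$. Fix $\lambda\le\delta^2/32$ so small that $\mathbb Eg^2\mathbf 1\{|g|>u_\delta/(2\sqrt\lambda)\}\le\delta$. Since $Q_{ii}\le1$, we get $\mathbb EF^2\ge(1-\delta)\tau$.

Since $Q\le I$, the variable $F$ is a $1$-Lipschitz function of a standard Gaussian vector. Hence $\operatorname{Var}F\le1$, so $\mathbb EF\ge\sqrt{(1-\delta)\tau}-1$. Gaussian concentration then gives $\mathbb P(F^2\le(1-2\delta)\tau)\le e^{-\delta^2\tau/32}$. By Markov's inequality, the probability in (b) is at most
$$e^{\lambda(1-4\delta)\tau/2}\big(e^{-\lambda(1-3\delta)\tau/2}+e^{-\delta^2\tau/32}\big)\le e^{-\lambda\delta\tau/2}+e^{-\delta^2\tau/64}.\qquad\square$$

We shall use Yurinskii's coupling in the following form.

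**Lemma 2.2** ([11, Chapter 10, Theorem 10]). *Let $V_i$ be finitely many independent centered random vectors in $\mathbb R^k$, let $\delta>0$, and put $\beta=k\delta^{-3}\sum_i\mathbb E|V_i|^3$. Then $\sum_iV_i$ can be coupled with a centered Gaussian vector $U$ of the same covariance so that*
$$\mathbb P\Big(\Big|\sum_iV_i-U\Big|>3\delta\Big)\le C\beta\Big(1+\frac{|\log\beta|}k\Big),$$
*where $C$ is an absolute constant.*

The next lemma starts from the distance argument of Sankar, Spielman and Teng'2006, [15].

**Lemma 2.3** (Nets of bounded size). *For $K,\rho,\eta>0$ there is $k_0=k_0(K,\rho,\eta)$ with the following property. Let $W$ be a $d\times d$ matrix of independent Gaussian entries with arbitrary means and common variance $\sigma^2\ge1/4$. With probability at least $1-\eta$, the set*
$$\{y\in\mathbb R^d:\ |y|=1,\ |Wy|\le K/\sqrt d\}$$
*has a $\rho$-net consisting of at most $k_0$ of its own points.*

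*Proof.* The number $|W^{-1}e_1|^{-1}$ is the distance from the first row to the span of the others. Given those rows, it is the modulus of a Gaussian variable of variance $\sigma^2$. Since the means are arbitrary, a rotation gives
$$\mathbb P(|W^{-1}w|^{-1}\le u)\le2u\qquad\text{for every unit vector }w\text{ and }u>0.$$

Let $t=4K/\rho$, and let $E$ be the span of the right singular vectors with singular values at most $t/\sqrt d$. Take $w$ uniform on the sphere and independent of $W$. By the Paley–Zygmund inequality, its projection on a given $k$-dimensional subspace has squared length at least $k/(2d)$ with probability at least $1/12$. So if $\dim E\ge k$, then $|W^{-1}w|\ge t^{-1}\sqrt{k/2}$ with conditional probability at least $1/12$. Therefore
$$\mathbb P(\dim E\ge k)\le24t\sqrt{2/k}.$$

Each point of our set is within $\rho/4$ of $E$. A $\rho$-separated subset thus projects to a $\rho/2$-separated subset of the unit ball of $E$, and has at most $(1+4/\rho)^{\dim E}$ points. A maximal such subset is the required net. $\square$

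Finally, for any matrix $B$ and $t>0$, put
$$R_t(B)=(I+nt^{-2}B^\top B)^{-1}.$$
Then $0\le R_t(B)\le I$, and $R_t(B)$ increases with $t$. Let $B_j$ be the $j$-th column of $B$, and let $B^{(j)}$ be $B$ with that column deleted. The Schur complement formula gives
$$R_t(B)_{jj}=\frac{t^2}{t^2+nB_j^\top R_t(B^{(j)\top})B_j}.\tag{2.3}$$
By interlacing, deleting a column of $B$ increases $\operatorname{tr}R_t(B^\top)$ by an amount in $[0,1]$. Also $\operatorname{tr}R_t(B)-\operatorname{tr}R_t(B^\top)$ is the number of columns minus the number of rows. Hence deleting a row or a column changes either trace by at most $1$.

## 3. The upper estimates on almost null vectors

For the rest of the paper, let
$$d=\lceil\log^2n\rceil,\qquad D=\log^6n,\qquad S=\{1,\dots,d\},\qquad J=\{d+1,\dots,n\}.$$
Put
$$p_j(t)=nR_t(A)_{jj},\qquad N(t)=\operatorname{tr}R_t(A),\qquad Q_j(t)=R_t(A^{(j)\top}),$$
and let $\tau_j=\operatorname{tr}Q_j$ and $Z_j=A_j^\top Q_jA_j$. The matrix $Q_j$ is independent of $A_j$ and has $1$ as an eigenvalue. By (2.3) and the remarks after it,
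$$p_j=\frac{t^2}{t^2/n+Z_j},\qquad N=\frac1n\sum_jp_j,\qquad \max(1,N)\le\tau_j\le N+1.\tag{3.1}$$

**Lemma 3.1.** *For $1\le t\le\sqrt n$ we have $\mathbb P(N(t)\le t^{3/4})\le3t^{-1/2}$. Moreover,*
$$\lim_{t\to\infty}\ \sup_{n\ge t^2}\ \mathbb E\big(1-N(t)/t\big)_+=0.\tag{3.2}$$

*Proof.* Let $\bar Z=n^{-1}\sum_jZ_j$. Jensen's inequality and (3.1) give
$$t^2\le N(1+\bar Z).\tag{3.3}$$
The variable $\Theta=n^{-1}\sum_jZ_j/\tau_j$ has mean $1$, and $\bar Z\le(N+1)\Theta$. If $N\le t^{3/4}$, then (3.3) forces $1+2\Theta\ge t^{1/2}$. Markov's inequality proves the first claim.

Next let $\Delta=n^{-1}\sum_j|Z_j-\tau_j|/(\tau_j+t)$. By Lemma 2.1(a), $\mathbb E\Delta\le\varepsilon+C_\varepsilon/t$ for every $\varepsilon\in(0,1)$. If $N\le t$, then $\bar Z\le t+1+3t\Delta$, and (3.3) gives $1-N/t\le2/t+3\Delta$. This proves (3.2). $\square$

**Lemma 3.2.** *W.h.p., all diagonal entries of $R_D(B)$ and $R_D(B^\top)$ are at most $8D/n$, simultaneously for $B=A^{(1)},\dots,A^{(n)}$ and $B=(A_j)_{j\in J}$.*

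*Proof.* By (2.3), each of these $O(n^2)$ entries has the form $D^2/(D^2+nY^\top QY)$. Here $Y$ is a row or column of $B$, the matrix $0\le Q\le I$ is independent of $Y$, and $\operatorname{tr}Q\ge N(D)-d-1$. By (3.2), w.h.p. all these traces are at least $D/4$. Lemma 2.1(b) gives
$$\mathbb P(\operatorname{tr}Q\ge D/4,\ Y^\top QY\le D/8)\le Ce^{-cD},$$
and a union bound finishes the proof. $\square$

**Lemma 3.3.** *For $r\ge1$ and $1\le t\le\sqrt n$,*
$$\mathbb P\Big(\frac1n\sum_jp_j(t)^r>t^{3r/2}\Big)\le C_rt^{-1/4}.$$
*In particular, $n^{-1}\sum_jp_j(1)^r$ is bounded in probability.*

*Proof.* Consider the numbers $t_l=2^lt$, $l\ge0$, that do not exceed $\sqrt n$. Let $\mathcal E$ be the event that $N(t_l)\ge t_l^{3/4}$ for all of them. By Lemma 3.1, $\mathbb P(\mathcal E^c)\le11t^{-1/2}$.

On $\mathcal E$, the inequality $p_j(t)>2t_l^{5/4}$ implies $Z_j(t_l)\le t_l^{3/4}/2$ and $\tau_j(t_l)\ge t_l^{3/4}$, because $p_j$ is increasing. Lemma 2.1(b) therefore gives
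$$\mathbb P\big(\mathcal E,\ p_j(t)>2t_l^{5/4}\big)\le Ce^{-ct_l^{3/4}}.$$
We have $2(2t_l)^{5/4}\le8t_l^2$ for every $l$, and $p_j\le n\le4t_l^2$ for the last $l$. Hence
$$\mathbb E\,\mathbf 1_{\mathcal E}\,p_j(t)^r\le(2t^{5/4})^r+C\sum_l(8t_l^2)^re^{-ct_l^{3/4}}\le C_rt^{5r/4}.$$
Markov's inequality proves the first claim. The second follows from $p_j(1)\le p_j(t)$. $\square$

The next estimate is the source of the factor $\sqrt{2\log n}$.

**Lemma 3.4.** *For fixed $t\ge1$ and $\varepsilon>0$, w.h.p. $\max_jp_j(t)\le(2+\varepsilon)\log n$.*

*Proof.* Put $u=(2+\varepsilon)\log n$ and $\theta=u^2/t^2-1$, and fix a small $\delta>0$. If $\nu_1,\dots,\nu_n$ are the eigenvalues of $nA^{(j)}A^{(j)\top}$, then
$$\log\det(I+\theta Q_j(t))=\sum_k\log\frac{\nu_k+u^2}{\nu_k+t^2}=2\int_t^u\frac{\tau_j(v)}v\,dv\ge2\int_t^u\frac{N(v)}v\,dv.$$
The last expression does not depend on $j$. By (3.2), $\mathbb E\int_t^u(1-N(v)/v)_+\,dv=o(u)$, so it is at least $2(1-\delta)u$ w.h.p. Since also $Q_j(t)\le Q_j(D)$, Lemma 3.2 shows that w.h.p. all the events
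$$\mathcal E_j=\Big\{\det(I+\theta Q_j(t))\ge e^{2(1-\delta)u},\quad \max_iQ_j(t)_{ii}\le8D/n\Big\}$$
occur together.

The event $\mathcal E_j$ depends only on $A^{(j)}$. Apply Lemma 2.1(c) with $\delta$ in place of $\varepsilon$ and $\lambda=\theta/(1-\delta)=O(\log^2n)$. On $\mathcal E_j$, for large $n$,
$$\mathbb E\big(e^{-\lambda Z_j(t)/2}\mid A^{(j)}\big)\le e^{-(1-\delta)u}+2ne^{-cn/\log^8n}\le2e^{-(1-\delta)u}.$$
By (3.1), $p_j(t)>u$ implies $Z_j(t)<t^2/u$. Thus
$$\mathbb P(\mathcal E_j,\ p_j(t)>u)\le2\exp\Big(\frac u{2(1-\delta)}-(1-\delta)u\Big).$$
This is $o(1/n)$ if $\delta$ is small enough in terms of $\varepsilon$. Now sum over $j$. $\square$

For $x\in\mathbb R^n$, write $[x]=|x|+\sqrt n\,|Ax|$, and let $x_S$ be the restriction of $x$ to $S$.

**Lemma 3.5.** *There is a sequence $\varepsilon_n\to0$ such that w.h.p., for all $x\in\mathbb R^n$,*
$$\|x\|_\infty\le\mu_\infty\big(|x|+\varepsilon_n[x]\big),\qquad \Big|\sqrt{n/d}\,|x_S|-|x|\Big|\le\varepsilon_n[x].\tag{3.4}$$
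*Also, for fixed $K$ and $r\ge2$, the variable $\sup_{x\in\mathcal N_K}n^{-1}\sum_j|\sqrt n\,x_j|^r$ is bounded in probability (an empty supremum being $0$).*

*Proof.* The Cauchy–Schwarz inequality gives
$$nx_j^2\le p_j(t)\,x^\top R_t(A)^{-1}x=p_j(t)\big(|x|^2+nt^{-2}|Ax|^2\big).$$
Lemma 3.3 with $p_j(1)$ now gives the last assertion. Lemma 3.4 with $t$ large gives the first inequality in (3.4) with any fixed $\varepsilon>0$ in place of $\varepsilon_n$, hence also with some $\varepsilon_n\to0$.

For the second inequality, let $R=R_1(A)$ and $r_j=R^{1/2}e_j$, so that $\sum_jr_jr_j^\top=R$. For a set $S'$ of $d$ indices, put
$$\Delta_{S'}=\Big\|\frac nd\sum_{j\in S'}r_jr_j^\top-R\Big\|_{HS}.$$
If $S'$ is uniformly random and independent of $A$, the variance formula for sampling without replacement and Lemma 3.3 give
$$\mathbb E(\Delta_{S'}^2\mid A)\le\frac nd\sum_j|r_j|^4=\frac1{dn}\sum_jp_j(1)^2=o_P(1).$$
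The columns of $A$ are exchangeable, so $\Delta_S=o_P(1)$. Write $x=R^{1/2}w$. Then $|w|\le[x]$ and $x_j=\langle r_j,w\rangle$, so
$$\Big|\frac nd|x_S|^2-|x|^2\Big|\le\Delta_S[x]^2.$$
Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, the claim follows. $\square$

## 4. The Gaussian behavior of almost null vectors

Write $A=[X\ \ B]$, where $X$ consists of the columns in $S$ and $B$ of those in $J$. By Theorem 1.1, w.h.p. $B$ has full column rank. In that case put
$$c_j=\sqrt d\,B(B^\top B)^{-1}e_j\qquad(j\in J).$$
Let $P$ be the orthogonal projection onto $\ker B^\top$, and let $\Pi$ be the spectral projection of $BB^\top$ for the interval $[0,D^2/n]$. Then $P$ has rank $d$, $P\le\Pi$, and $Pc_j=0$.

### 4.1. The dual vectors

**Lemma 4.1.** *There is a sequence $\varepsilon_n\to0$ such that w.h.p. $B$ has full column rank and the following hold.*

(i) *$|c_j|^2\le1+\varepsilon_n$ for all $j\in J$.*

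(ii) *There is $J_0\subset J$ with at least $(1-\varepsilon_n)n$ elements such that $|c_j|^2\ge1-\varepsilon_n$ and $|\langle c_j,c_k\rangle|\le2\varepsilon_n$ for all distinct $j,k\in J_0$.*

(iii) *$\Pi_{ii}\le16D/n$ for all $i$, and $|(I-\Pi)c_j|^2\le16d/D$ for all $j\in J$.*

We call such a matrix $B$ *regular*.

*Proof.* It suffices to treat a fixed $\varepsilon\in(0,1)$ in place of $\varepsilon_n$. For distinct $j,k\in J$, let $P_{jk}$ project onto the orthogonal complement of the columns of $B$ other than $A_j,A_k$. It has rank at least $d$ and is independent of $A_j,A_k$.

Apply Lemma 2.1(b) to all pairs $j,k$ and to all $(a,b)$ in an $n^{-2}$-net of the unit circle with $O(n^2)$ points. The total failure probability is $O(n^4e^{-cd})=o(1)$. Since $\|A\|\le n^2$ w.h.p., we obtain w.h.p.
$$|P_{jk}(aA_j+bA_k)|\ge\sqrt{(1-\varepsilon/3)d}-1\ge\sqrt{d/(1+\varepsilon)}$$
for all $j\ne k$ and all $a^2+b^2=1$. By the Schur complement formula, the Gram matrix of $c_j,c_k$ is $d$ times the inverse of the Gram matrix of $P_{jk}A_j,P_{jk}A_k$. Hence
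$$|ac_j+bc_k|^2\le1+\varepsilon\qquad(a^2+b^2=1).\tag{4.1}$$
This proves (i).

Next, $d/|c_j|^2$ is the squared distance from $A_j$ to the span of the other columns of $B$. That span has codimension $d+1$ w.h.p., so Lemma 2.1(a) gives $|c_j|\to1$ in probability. By exchangeability and Markov's inequality, w.h.p. the set $J_0=\{j:|c_j|^2\ge1-\varepsilon\}$ has at least $(1-\varepsilon)n$ elements. Taking $a=\pm b=2^{-1/2}$ in (4.1) proves (ii).

Finally, the singular value decomposition of $B$ gives
$$\Pi\le2R_D(B^\top),\qquad |(I-\Pi)c_j|^2\le2dnD^{-2}R_D(B)_{jj}.$$
So (iii) follows from Lemma 3.2. $\square$

**Lemma 4.2.** *Let $B$ be regular, and let $z\in\mathbb R^J$ be a centered Gaussian vector with covariances $\langle c_j,c_k\rangle$. Fix $\sigma>0$ and a continuous function $f$ of polynomial growth. Uniformly in $B$ and in deterministic $h\in\mathbb R^J$,*
$$\|h+\sigma z\|_\infty\ge(\sigma-o_P(1))\sqrt{2\log n},\tag{4.2}$$
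$$\frac1n\sum_{j\in J}f(z_j)=\mathbb Ef(g)+o_P(1),\qquad \langle h,z\rangle=o_P(1)\sqrt n\,|h|.\tag{4.3}$$

*Proof.* By Anderson's inequality, it suffices to prove (4.2) for $h=0$. The variables $z_j/|c_j|$, $j\in J_0$, have correlations at most $\alpha=2\varepsilon_n/(1-\varepsilon_n)$. By Slepian's inequality, their maximum stochastically dominates
$$\sqrt\alpha\,g+\sqrt{1-\alpha}\,\max_{j\in J_0}g_j=(1+o_P(1))\sqrt{2\log n},$$
where $g$ and the $g_j$ are independent standard normal variables. This proves (4.2).

The covariance matrices of the pairs $(z_j,z_k)$ are bounded. They converge to the identity uniformly over distinct $j,k\in J_0$, which accounts for all but $o(n^2)$ pairs. Thus the average in (4.3) has mean $\mathbb Ef(g)+o(1)$ and variance $o(1)$. For the same reason $\|\operatorname{Cov}z\|\le\|\operatorname{Cov}z\|_{HS}=o(n)$, which proves the last claim. $\square$

### 4.2. The Gaussian coupling

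For a large fixed $M$, put
$$\chi=\mathbf 1\{|\xi|\le M\},\qquad \zeta=\chi\cdot\big(\xi-\mathbb E(\xi\mid\chi=1)\big),\qquad v=\operatorname{Var}(\xi\mid\chi=1).$$
Then $\sigma^2:=\mathbb E\zeta^2=v\,\mathbb E\chi$ is at most $1$ and tends to $1$ as $M\to\infty$. Applying $\xi=\zeta+(\xi-\zeta)$ to each entry, write $X=L+H$.

Let $\mathcal F$ denote the data consisting of $B$, $H$ and the indicators $\chi_{ik}$ of the entries of $X$. Given $\mathcal F$, the entries $L_{ik}$ are independent and centered, are bounded by $2M$, and have variances $v\chi_{ik}$.

**Lemma 4.3.** *Outside a set of values of $\mathcal F$ of probability $o(1)$, the conditional law of $L$ can be coupled with an $n\times d$ matrix $G$ of independent standard normal variables so that*
$$\|P(L-\sigma G)\|\le n^{-1/9},\qquad \max_{j\in J}|(L-\sigma G)^\top c_j|\le\frac C{\sqrt{\log n}}\tag{4.4}$$
*with conditional probability $1-o(1)$, uniformly over the remaining values of $\mathcal F$.*

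*Proof.* Assume that $B$ is regular. The $k$-th column of $\Pi L$ has conditional covariance $\Sigma_k=v\sum_i\chi_{ik}\Pi e_ie_i^\top\Pi$. By Lemma 4.1(iii),
$$\mathbb E\Big(\sum_{k\le d}\|\Sigma_k-\sigma^2\Pi\|_{HS}^2\ \Big|\ B\Big)\le dv^2\sum_i\Pi_{ii}^2\le CdD^2/n.$$
We may therefore restrict to values of $\mathcal F$ for which $\sum_k\|\Sigma_k-\sigma^2\Pi\|_{HS}^2\le n^{-1/2}$. Fix such a value.

The matrix $\Pi L=\sum_{i,k}L_{ik}\Pi e_ie_k^\top$ is a sum of independent centered vectors in a Euclidean space of dimension $d\operatorname{tr}\Pi\le16dD$. The sum of their third moments is at most
$$nd(2M)^3(16D/n)^{3/2}=n^{-1/2+o(1)}.$$
By Lemma 2.2 with $\delta=n^{-1/8}$, we can arrange that w.h.p. $\Pi L$ is within $3n^{-1/8}$ of the matrix with columns $\Sigma_k^{1/2}G_k$, where $G$ is standard Gaussian. Diagonalizing $\Sigma_k$ on the range of $\Pi$ gives
$$\|\Sigma_k^{1/2}-\sigma\Pi\|_{HS}\le\sigma^{-1}\|\Sigma_k-\sigma^2\Pi\|_{HS}.$$
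Hence $\|\Pi(L-\sigma G)\|\le n^{-1/9}$ w.h.p. This proves the first bound in (4.4), and it controls the contribution of $\Pi c_j$ to the second.

For the other contribution, use Lemma 4.1(iii), Hoeffding's inequality for $L$, and the Gaussian tail bound for $G$. W.h.p., all coordinates of all the vectors $L^\top(I-\Pi)c_j$ and $G^\top(I-\Pi)c_j$ have modulus at most $C\sqrt{d\log n/D}$. Their lengths are then at most $Cd\sqrt{\log n/D}=O((\log n)^{-1/2})$. $\square$

### 4.3. The $\ell_q$-size

*Proof of Theorem 1.6.* Fix a $1$-Lipschitz function $f$ and $\rho,\eta\in(0,1/2)$. Choose $M$ so that $1-\sigma^2\le\rho^2$. Then $1-\sigma\le\rho$ as well.

Condition on a value of $\mathcal F$ for which $B$ is regular, Lemma 4.3 applies, and (3.4) has conditional probability $1-o(1)$. By Markov's inequality, this excludes a set of probability $o(1)$. The estimates below are uniform over the remaining values. Define
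$$\mathcal Y=\{y\in\mathbb R^d:\ |y|=1,\ |P(H+\sigma G)y|\le2K/\sqrt d\}.$$
This set depends only on $PG$. In an orthonormal basis of the range of $P$, the matrix $P(H+\sigma G)$ satisfies the assumptions of Lemma 2.3. So with probability at least $1-\eta$, there is a $\rho$-net $\mathcal Y_0\subset\mathcal Y$ with at most $k_0$ points, where $k_0$ does not depend on $n$. We choose it as a function of $PG$.

*Step 1: reduction to the net.* Suppose that (3.4) and (4.4) hold. For $y\in\mathbb R^d$, define $\Lambda y\in\mathbb R^n$ by
$$(\Lambda y)_S=\sqrt{d/n}\;y,\qquad (\Lambda y)_j=-n^{-1/2}\langle c_j,Xy\rangle\quad(j\in J).$$
Then $A\Lambda y=\sqrt{d/n}\,PXy$. For $y\in\mathcal Y$, (4.4) gives $\sqrt n\,|A\Lambda y|\le3K$ for large $n$. The second inequality in (3.4) then gives
$$|\Lambda y|=1+o(1).\tag{4.5}$$

Let $x\in\mathcal N_K$. By (3.4), $\sqrt{n/d}\,|x_S|=1+o(1)$. Since $PXx_S=PAx$, it follows from (4.4) that $x_S/|x_S|\in\mathcal Y$ for large $n$. Choose $y\in\mathcal Y_0$ within $\rho$ of this point. The vector $w=x-\Lambda y$ satisfies $[w]=O(1)$ and $\sqrt{n/d}\,|w_S|\le\rho+o(1)$. Applying both parts of (3.4) to $w$ yields
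$$|x-\Lambda y|\le\rho+o(1),\qquad \|x-\Lambda y\|_\infty\le(\rho+o(1))\mu_\infty.\tag{4.6}$$

*Step 2: the points of the net.* For $y\in\mathcal Y_0$ and $j\in J$, put
$$h_j=-\langle c_j,Hy\rangle,\qquad z_j=-\langle c_j,Gy\rangle.$$
Recall that $Pc_j=0$ and that $(I-P)G$ is independent of $PG$. So, given $PG$, the vector $h$ is deterministic and $z$ has the law in Lemma 4.2. As $\mathcal Y_0$ has at most $k_0$ points, (4.2) and (4.3) hold simultaneously for all of them. We now intersect with the events (3.4) and (4.4), on which
$$\sqrt n\,(\Lambda y)_j=h_j+\sigma z_j+o(1)\qquad\text{uniformly in }j\in J.\tag{4.7}$$
By (4.2),
$$\|\Lambda y\|_\infty\ge(1-\rho-o_P(1))\mu_\infty.\tag{4.8}$$

The shift $h$ must be small, because the Gaussian part already accounts for almost all the length of $\Lambda y$. Indeed, (4.3) for the function $u^2$ gives $|z|^2/n=1+o_P(1)$. Together with (4.5), (4.7) and the second part of (4.3), this gives
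$$1+o(1)\ge\frac{|h+\sigma z|^2}n=\sigma^2+\frac{|h|^2}n+o_P(1)\Big(1+\frac{|h|}{\sqrt n}\Big).$$
Hence $|h|/\sqrt n\le\rho+o_P(1)$. Extend $z$ by zero on $S$. Since $|(\Lambda y)_S|=\sqrt{d/n}\to0$, we obtain
$$|\Lambda y-n^{-1/2}z|\le2\rho+o_P(1).\tag{4.9}$$

*Step 3: conclusion.* Combine (4.3), (4.6), (4.8) and (4.9). With probability at least $1-\eta-o(1)$, every $x\in\mathcal N_K$ satisfies
$$\|x\|_\infty\ge(1-3\rho)\mu_\infty,\qquad \Big|\frac1n\sum_jf(\sqrt n\,x_j)-\mathbb Ef(g)\Big|\le4\rho.$$
This event depends only on $A$, so we may remove the conditioning on $\mathcal F$. Since $\rho$ and $\eta$ are arbitrary, the first inequality and (3.4) prove the theorem for $q=\infty$.

The second inequality shows that $n^{-1}\sum_jf(\sqrt n\,x_j)\to\mathbb Ef(g)$ in probability, uniformly on $\mathcal N_K$, for every Lipschitz function $f$. Given $q<\infty$ and $\delta>0$, choose a Lipschitz $f$ with
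$$\big||u|^q-f(u)\big|\le\delta(1+|u|^{q+2})\qquad(u\in\mathbb R).$$
Apply the last assertion of Lemma 3.5 with $r=q+2$, and let $n\to\infty$ and then $\delta\to0$. This gives $n^{q/2-1}\|x\|_q^q\to\gamma_q^q$ in probability, uniformly on $\mathcal N_K$, as required. $\square$

## 5. The asymptotics and tail probabilities of the smallest $q$-singular value

Let $q^*=\infty$ for $0<q\le1$, and let $q^*$ be the conjugate exponent for $1<q\le\infty$. In all cases,
$$\sup_{\|x\|_q=1}\langle u,x\rangle=\|u\|_{q^*}.\tag{5.1}$$
Write $\|F\|_{q\to r}=\sup_{\|x\|_q=1}\|Fx\|_r$. For invertible $A$, we have $s_n^{(q)}(A)=1/\|A^{-1}\|_{q\to q}$.

*Proof of Theorems 1.3 and 1.5.* Together, the two theorems state that for $0<q\le\infty$,
$$\|A^{-1}\|_{q\to q}=(1+o_P(1))\,\frac{\mu_q\mu_{q^*}}{s_n(A)}.\tag{5.2}$$
For $q>2$ we have $\|A^{-1}\|_{q\to q}=\|(A^\top)^{-1}\|_{q^*\to q^*}$, and $A^\top$ has the same law as $A$. We may thus assume $q\le2$.

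Fix $K\ge1$. Take a singular value decomposition $A=\sum_ks_ku_kv_k^\top$, and write $A^{-1}=F_0+F_1$ with
$$F_0=\sum_{s_k\le K/\sqrt n}s_k^{-1}v_ku_k^\top,\qquad F_1=\sum_{s_k>K/\sqrt n}s_k^{-1}v_ku_k^\top.$$
We work on the event $0<\sqrt n\,s_n(A)\le K^{1/8}$. It has probability at least $1-CK^{-1/16}-o(1)$ by Theorem 1.1, and on it $\|F_0\|=1/s_n(A)$.

Every unit vector in the range of $F_0$ belongs to $\mathcal N_K$. Every unit vector in the range of $F_0^\top$ belongs to the corresponding set for $A^\top$. Applying Theorem 1.6 to both matrices and using (5.1), we find
$$\begin{aligned}\|F_0\|_{q\to q}&=(1+o_P(1))\,\mu_q\|F_0\|_{q\to2}\\&=(1+o_P(1))\,\mu_q\sup_{|w|=1}\|F_0^\top w\|_{q^*}=(1+o_P(1))\,\frac{\mu_q\mu_{q^*}}{s_n(A)}.\end{aligned}\tag{5.3}$$

For the remainder, put $b_j=|F_1e_j|$. Hölder's inequality and (5.1) give
$$\|F_1x\|_q\le n^{1/q-1/2}\sum_j|x_j|\,b_j\le n^{1/q-1/2}\|b\|_{q^*}\|x\|_q.$$
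Moreover,
$$b_j^2=\sum_{s_k>K/\sqrt n}\frac{u_k(j)^2}{s_k^2}\le2K^{-2}\,nR_K(A^\top)_{jj}.$$
If $q\le1$, Lemma 3.4 for $A^\top$ gives $\|b\|_\infty\le K^{-1}\sqrt{6\log n}$ w.h.p. If $1<q\le2$, Lemma 3.3 for $A^\top$ with $r=q^*/2$ gives $\|b\|_{q^*}\le\sqrt2\,K^{-1/4}n^{1/q^*}$, except with probability $CK^{-1/4}$. In both cases, outside an event of probability $CK^{-1/4}+o(1)$,
$$\|F_1\|_{q\to q}\le CK^{-1/4}\sqrt n\,\mu_q\mu_{q^*}\le CK^{-1/8}\,\frac{\mu_q\mu_{q^*}}{s_n(A)},\tag{5.4}$$
where $C$ does not depend on $K$.

The functional $\|\cdot\|_{q\to q}^{\min(q,1)}$ is subadditive. So (5.2) follows from (5.3) and (5.4) by letting $n\to\infty$ and then $K\to\infty$. $\square$

*Proof of Theorem 1.4.* By Theorem 1.3, $W_n=(1+o_P(1))\sqrt n\,s_n(A)$. The two tail bounds follow from Theorem 1.1. The limit follows from Theorem 1.2, since the limiting distribution is continuous. $\square$

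We finish with the limit law of the condition number $\kappa_q(A)=s_1^{(q)}(A)/s_n^{(q)}(A)$.

**Corollary 5.1** (The $q$-condition number). *Assume (1.1) and $\mathbb E|\xi|^{C_0}<\infty$, and fix $0<q\le1$. For every $t>0$,*
$$\mathbb P\Big(\kappa_q(A)\le t\,\gamma_q\,(\mathbb E|\xi|^q)^{1/q}\,n^{2/q-1/2}\sqrt{2\log n}\Big)\longrightarrow\exp\Big(-\frac1t-\frac1{2t^2}\Big).$$

*Proof.* By [7, Lemma 2.1], $s_1^{(q)}(A)=\max_j\|A_j\|_q$. Let $T_n=\|A_1\|_q^q-n\mathbb E|\xi|^q$. This is a sum of $n$ i.i.d. centered variables of finite variance, so the variables $T_n^2/n$ are uniformly integrable. Hence, for every $\varepsilon>0$,
$$n\,\mathbb P(|T_n|>\varepsilon n)\le\varepsilon^{-2}\,\mathbb E\Big(\frac{T_n^2}n\,\mathbf 1\{T_n^2/n>\varepsilon^2n\}\Big)\longrightarrow0.$$
A union bound over the columns gives $s_1^{(q)}(A)=(1+o_P(1))(n\mathbb E|\xi|^q)^{1/q}$. Now apply Theorem 1.4. $\square$
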